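# On the lower tail of the variance in ARCH processes with power-law memory

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the probability that the instantaneous variance of a stationary ARCH(∞) process comes within $\varepsilon$ of its minimum. The noise is Gaussian and the memory kernel decays as $i^{-1-\alpha}$. For feedback weight $b<1$, minus the logarithm of this probability is asymptotic to a constant times $\varepsilon^{-1/\alpha}$. For a non-degenerate integrated process ($b=1$, no intercept, $\alpha<1/2$), the exponent $1/\alpha$ is replaced by $[1/\alpha-\max\{2,\kappa/(\kappa-1)\}]_+$, where $\kappa$ is the critical moment order of the variance. When the integrated process has finite kurtosis, we also obtain the exact constant, in variational form, and two-sided bounds that are uniform as $b\to1$. It follows that the $q$-Gaussian law proposed for $q_m$-exponential memory, which is never exact for $b<1$, can be exact for $b=1$ and $5/3<q_m<2$ only on one explicit curve.

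## 1 Introduction

Heteroskedastic time series alternate between bursts and quiet spells. Engle's ARCH process [1] produces both by letting past squared values drive the present variance. Duarte Queirós [2, 3] gave this feedback a power-law memory of $q_m$-exponential form. In Ref. [3], numerical tests support a $q$-Gaussian (Student) stationary distribution, and an inverse Gamma law for the variance is deduced from it. An analytical proof is left open.

An inverse Gamma law makes two predictions. Large values have a power-law tail, and values below $\varepsilon$ have probability roughly $\exp(-\mathrm{const}/\varepsilon)$. We compute the true behaviour at small values, and thereby bound the range in which the description of Ref. [3] could become a theorem. In the integrated model the two tails turn out to be tied together. If bursts are heavy enough, a quiet spell is produced most cheaply by removing them.

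Rigorous work on ARCH marginals has centred on upper tails [4] and on existence and moments [5, 6]. Integrated processes without intercept and with finite kurtosis were constructed in Ref. [7]. Small deviations of weighted sums of squares are known for independent terms [8] and for stationary Gaussian terms [9], with exponent $1/\alpha$ in both cases. Our first theorem extends that exponent to ARCH terms, and the other two show that critical feedback changes it.

The integrated variance is also the limiting partition function of a disordered pinning model in weak disorder [10]. For the related directed polymers, Ref. [11] determines the upper tail. Lower-tail bounds of the form $\exp(-c\ln^2\varepsilon)$ are available under second-moment conditions [12, 13]. We know of no earlier determination of the lower tail for the pinning martingale or for ARCH(∞) with power-law memory. Our proofs borrow the entropy argument of Marton [14], the weak convergence method of Dupuis and Ellis [15], and a comparison of maxima due to Junk and Lacoin [11].

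The model and the results are stated in Sec. 2. Section 3 treats $b<1$ and gives general bounds. Infinite kurtosis is addressed in Sec. 4 and finite kurtosis in Sec. 5. In Sec. 6 we return to the $q_m$-exponential kernel, and Sec. 7 contains final remarks.

## 2 The model and its lower tail

### 2.1 Definitions

Let $\omega_t$ be independent standard Gaussian variables, and consider
$$z_t=\sigma_t\omega_t,\qquad \sigma_t^2=a+b\sum_{i\ge1}K_i z_{t-i}^2,\qquad 0<b\le1,\quad a=1-b. \tag{1}$$
For $b<1$, the choice of $a$ only fixes the unit of variance. Throughout we assume
$$K_i>0,\qquad \sum_{i\ge1}K_i=1,\qquad K_i\sim\alpha A\,i^{-1-\alpha}\quad(\alpha,A>0), \tag{2}$$
and we write $\bar K(n)=\sum_{i>n}K_i$. The kernel of Ref. [3] is the case
$$K_i\propto\Big[1+(q_m-1)\frac{i-1}{T}\Big]^{-1/(q_m-1)},\qquad \alpha=\frac{2-q_m}{q_m-1},\qquad 1<q_m<2. \tag{3}$$

We count time backwards, setting $\xi_j=\omega_{-j}^2$, $X_j=\sigma_{-j}^2$ and $\mathcal F_j=\sigma(\xi_i:i>j)$. Then
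$$X_j=a+b\sum_{i\ge1}K_iY_{j+i},\qquad Y_j=\xi_jX_j. \tag{4}$$
Let $M_k$ be the value of $X_0$ obtained from the history $Y_i=1$, $i>k$. This is a non-negative martingale of mean one. We define $X_0=\liminf M_k$, and $X_j$ by shifting the noise. These are increasing functions of the noise. For $b<1$ they form the usual stationary solution, the mean-one series obtained by iterating Eq. (4).

For $b=1$, Fatou's lemma gives "$\ge$" in Eq. (4). Equality follows because both sides have the same finite mean. Put
$$Z_0=1,\qquad Z_k=\xi_k\sum_{0\le i<k}Z_iK_{k-i},\qquad W_k(m)=\sum_{0\le i\le k}Z_iK_{m-i}\quad(m>k).$$
Iterating Eq. (4) yields
$$X_0=\sum_{m>k}W_k(m)Y_m,\qquad M_k=\sum_{m>k}W_k(m). \tag{5}$$
Hence $E[X_0\mid\xi_1,\dots,\xi_k]=M_kEX_0$, and letting $k\to\infty$ shows that $EX_0\in\{0,1\}$. We call the integrated process *non-degenerate* if $EX_0=1$, and we always assume this when $b=1$. Then $M_k\to X_0$ in $L^1$.

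Define $u^{(b)}_0=1$ and $u^{(b)}_i=b\sum_{k=1}^iK_ku^{(b)}_{i-k}$, and write $u=u^{(1)}$. The operator $E[\,\cdot\mid\mathcal F_{k-1}]-E[\,\cdot\mid\mathcal F_k]$ annihilates $Y_j$ for $j>k$ and sends $Y_k$ to $Y_k-X_k$. It acts identically on $X_j$ and $Y_j$ for $j<k$. Equation (4) and backward martingale convergence therefore give, in $L^1$,
$$X_j=1+\sum_{i\ge1}u^{(b)}_i\,(Y_{j+i}-X_{j+i}). \tag{6}$$
The same identity, with the sum stopped at index $k$, holds for the process that defines $M_k$.

Set $U=\sum_{i\ge1}u_i^2$. Taking second moments in these identities recovers the criterion of Ref. [7]: the integrated process is non-degenerate with finite kurtosis exactly when $U<1/2$. In that case
$$\mu:=EX_0^2=\frac1{1-2U},\qquad Ez_t^4=3\mu,$$
and $EX_0^2\le\mu$ for all $b<1$, since $u^{(b)}\le u$.

Finally, for $0<\alpha<1$, the renewal theorem of Ref. [16] states that Eq. (2) implies
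$$u_i\sim\frac{\sin\pi\alpha}{\pi A}\,i^{\alpha-1}. \tag{7}$$

### 2.2 Results

Our object is
$$R(\varepsilon)=-\ln P(\sigma_t^2\le a+\varepsilon),\qquad\varepsilon\downarrow0 .$$

**Theorem 1.** *Let $b<1$ and $\alpha>0$. The limit $\Lambda(\lambda)=-\lim_L L^{-1}\ln E\exp(-\lambda\sum_{t=1}^Lz_t^2)$ exists for $\lambda\ge0$. The integral $G=\int_0^\infty\Lambda(b\alpha As^{-1-\alpha})\,ds$ lies in $(0,\infty)$, and*
$$R(\varepsilon)\sim\alpha\Big(\frac G{1+\alpha}\Big)^{1+1/\alpha}\varepsilon^{-1/\alpha}.$$

**Theorem 2.** *Let $b=1$ and $\alpha<1/2$, and let the process be non-degenerate. Put $\kappa=\sup\{p:E\sigma_t^{2p}<\infty\}$. Then*
$$\lim_{\varepsilon\downarrow0}\frac{\ln R(\varepsilon)}{\ln(1/\varepsilon)}=\chi:=\Big[\frac1\alpha-\max\Big\{2,\frac{\kappa}{\kappa-1}\Big\}\Big]_+,$$
*with $\chi=0$ if $\kappa=1$.*

To state the exact constant, put
$$\mathcal I\phi(s)=\frac{\sin\pi\alpha}{\pi}\int_s^\infty(r-s)^{\alpha-1}\phi(r)\,dr .$$
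Call a measurable $\phi\ge0$ on $(0,\infty)$ *admissible* if $x=1-\mathcal I\phi$ is non-negative almost everywhere and $\alpha\int_0^\infty s^{-1-\alpha}x(s)\,ds\le1$. With the convention $0/0=0$, define
$$J_\alpha=\inf\Big\{\int_0^\infty\frac{\phi(s)^2}{x(s)^2}\,ds:\ \phi\text{ admissible}\Big\}.$$

**Theorem 3.** *Let $\alpha<1/2$ and $U<1/2$.*

*(i) We have $0<J_\alpha<\infty$ and, for $b=1$,*
$$R(\varepsilon)\sim\frac{3J_\alpha A^{1/\alpha}}{4\,Ez_t^4}\;\varepsilon^{2-1/\alpha}.$$

*(ii) There are $c,C,\varepsilon_0>0$, depending only on the kernel, such that for all $b\in[1/2,1]$ and $\varepsilon\le\varepsilon_0$,*
$$c\,(1-b+\varepsilon)^2\varepsilon^{-1/\alpha}\le R(\varepsilon)\le C\,(1-b+\varepsilon)^2\varepsilon^{-1/\alpha}.$$

By (i), the short-range part of the kernel enters only through the kurtosis. By (ii), the crossover between the two exponents takes place at $\varepsilon\asymp1-b$. Section 6 shows that both $U<1/2$ and $1<\kappa<2$ occur within the family (3).

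Below, $p'=p/(p-1)$. Constants $c,C$ may depend on the kernel and on fixed auxiliary parameters, but not on $n$, $\varepsilon$ or $b$. We repeatedly use Harris's inequality: decreasing functions of independent variables are positively correlated.

## 3 General estimates

### 3.1 Proof of Theorem 1

Let $S_L=Y_1+\dots+Y_L$, and let $S_L^0$ be the same sum computed from the history $Y_i=0$, $i>L$. Put $\psi_L(\lambda)=-\ln Ee^{-\lambda S_L}$, and define $\psi^0_L$ likewise.

In the series solution, $S_L-S_L^0$ is a sum of monomials in the noise with non-negative coefficients. Its mean is $o(L)$, by monotone convergence and Cesàro averaging. The inequalities of Harris and Jensen give
$$\psi_{L+L'}\le\psi_L+\psi_{L'},\qquad \psi_L^0\le\psi_L\le\psi_L^0+\lambda E(S_L-S_L^0).$$
So $\psi_L/L$ and $\psi^0_L/L$ have a common limit $\Lambda$. Since $X_j\ge a$ and $EX_j=1$,
$$\tfrac12\ln(1+2a\lambda)\le\psi_L^0/L\le\psi_L/L\le\psi_1\le\tfrac12\ln(1+2\lambda). \tag{8}$$
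In particular $0<G<\infty$.

Let $K_k^+$ and $K_k^-$ be the maximum and minimum of $K$ on the block $(kL,(k+1)L]$. The copies of $S_L^0$ attached to different blocks are independent. Using this on the left and Harris's inequality on the right,
$$\sum_{k\ge0}\psi_L^0(\lambda bK_k^-)\le-\ln Ee^{-\lambda(X_0-a)}\le\sum_{k\ge0}\psi_L(\lambda bK_k^+).$$
After division by $\lambda^{1/(1+\alpha)}$, the outer terms are Riemann sums in $s=kL\lambda^{-1/(1+\alpha)}$. Let $\lambda\to\infty$ and then $L\to\infty$, with Eq. (8) providing domination. We obtain
$$-\ln Ee^{-\lambda(X_0-a)}\sim G\lambda^{1/(1+\alpha)}.$$
De Bruijn's Tauberian theorem [17, Theorem 4.12.9] says that, for a non-negative variable, this relation is equivalent to the one in Theorem 1. ∎

### 3.2 Conditioning and damping

From now on $\alpha<1/2$. Call a law $Q$ of $(\xi_j)_{j\ge1}$ *quiet* if it has a bounded density with respect to $P$ and

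- (a) $E_QF\le EF$ for every increasing $F\ge0$;
- (b) the $Q$-law of $\xi_j$ given $\mathcal F_j$ is stochastically smaller than its $P$-law.

For such a law set
$$\theta_j=1-E_Q[\xi_j\mid\mathcal F_j]\in[0,1],\qquad d_j=\theta_jX_j,\qquad f_j=E_Qd_j,\qquad y_j=E_QY_j.$$
Thus $f_j=E_QX_j-y_j$. Because the density is bounded, Eq. (6) holds in $L^1(Q)$, so
$$1-y_j=\sum_{i\ge0}u_i^{(b)}f_{j+i}. \tag{9}$$
For $1<p\le2$, Hölder's inequality, property (a) and $\theta_j^{p'}\le\theta_j^2$ give
$$\sum_jf_j^{p'}\le\|X_0\|_p^{p'}\,E_Q\sum_j\theta_j^2, \tag{10}$$
where the norm is taken under $P$.

**Lemma 1.** *If $D$ is a decreasing event with $P(D)>0$, then $Q=P(\,\cdot\mid D)$ is quiet and $\frac14E_Q\sum_j\theta_j^2\le-\ln P(D)$.*

*Proof.* Property (a) is Harris's inequality. Property (b) holds because the conditional density $P(D\mid\mathcal F_{j-1})/P(D\mid\mathcal F_j)$ decreases with $\xi_j$.

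For $\lambda\ge0$ we have $Ee^{\lambda(1-\xi_j)}=e^\lambda(1+2\lambda)^{-1/2}\le e^{\lambda^2}$. Integrating out $\xi_1,\dots,\xi_k$ in turn, and then using Jensen's inequality under $Q$,
$$1\ge E\exp\sum_{j\le k}\Big[\frac{\theta_j(1-\xi_j)}2-\frac{\theta_j^2}4\Big]\ge P(D)\exp\Big(\frac14E_Q\sum_{j\le k}\theta_j^2\Big).$$
Now let $k\to\infty$. ∎

A *damping* is a sequence of bounded $\mathcal F_j$-measurable variables $\ell_j\ge0$ which vanish beyond some deterministic index. When a damping is in force, $X_j$ and $Y_j$ refer to the process driven by $(e^{-\ell_j}\xi_j)$.

**Lemma 2.** *The law $Q$ of $(e^{-\ell_j}\xi_j)$ is quiet, with $\theta_j=1-e^{-\ell_j}$. For every event $D$ with $Q(D)>0$,*
$$-\ln P(D)\le\frac{\frac14E\sum_j\ell_j^2+\ln2}{Q(D)}.$$

*Proof.* The transformation is triangular and invertible, so it preserves each $\mathcal F_j$. It decreases the noise, and its density is at most $\sup\exp(\sum_j\ell_j/2)$. Hence $Q$ is quiet. Its relative entropy with respect to $P$ is $\frac12E\sum_j(e^{-\ell_j}-1+\ell_j)\le\frac14E\sum_j\ell_j^2$. Restricting to the partition $\{D,D^c\}$ shows that this entropy is at least $-Q(D)\ln P(D)-\ln2$. ∎

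### 3.3 An upper bound on $R$

Fix $\rho\in(\alpha,1/2)$. For $m\ge1$, put
$$h_j=\min\{1,(j/m)^\rho\},\qquad \ell_j^{(m)}=\ln\frac{a+b\sum_iK_ih_{j+i}}{h_j}.$$
This is a deterministic damping which vanishes for $j\ge m$. Downward induction in Eq. (4) shows that it produces $y_j=h_j$.

Concavity gives $h_{j+i}-h_j\le h_i$, and $\sum_iK_ih_i\le Cm^{-\alpha}$ because $\rho>\alpha$. Hence $\ell^{(m)}_j\le(a+Cm^{-\alpha})/h_j$. Since $2\rho<1$,
$$\sum_j(\ell_j^{(m)})^2\le Cm(a+m^{-\alpha})^2,\qquad E_Q(X_0-a)\le Cm^{-\alpha}. \tag{11}$$
Take $m$ to be a large multiple of $\varepsilon^{-1/\alpha}$, so that $Q(X_0\le a+\varepsilon)\ge1/2$. Lemma 2 yields, for $\varepsilon\le1$,
$$R(\varepsilon)\le C(a+\varepsilon)^2\varepsilon^{-1/\alpha}. \tag{12}$$

### 3.4 A lower bound on $R$

Let $b\ge1/2$ and $1/(1-\alpha)<p\le2$, and suppose $EX_0^p<\infty$. Take $Q=P(\,\cdot\mid X_0\le a+\varepsilon)$, so that $\sum_jK_jy_j\le2\varepsilon$. Let $n=\lfloor c\,\varepsilon^{-1/\alpha}\rfloor$. If $c$ is small, the average of $y_j$ over $n\le j<2n$ is at most $1/2$. Averaging Eq. (9) gives
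$$\frac12\le\sum_{k\ge0}w_kf_{n+k}\le\|w\|_p\|f\|_{p'},\qquad w=n^{-1}\mathbf 1_{[0,n)}*u^{(b)}.$$

Equation (7) gives $w_k\le C(n+k)^{\alpha-1}$, so $\|w\|_p\le Cn^{\alpha-1/p'}$. For $b<1$, Young's inequality and $\sum_iu^{(b)}_i=1/a$ also give $\|w\|_p\le n^{-1/p'}/a$. Therefore $\|w\|_p\le Cn^{-1/p'}/(a+\varepsilon)$. By Eq. (10) and Lemma 1, for small $\varepsilon$,
$$R(\varepsilon)\ge c\,\|X_0\|_p^{-p'}(a+\varepsilon)^{p'}\varepsilon^{-1/\alpha}. \tag{13}$$

Equations (12) and (13), with $p=2$, prove Theorem 3(ii).

They also prove part of Theorem 2. If $\chi>0$, letting $p\uparrow\min\{2,\kappa\}$ in Eq. (13) shows that the lower limit is at least $\chi$. If $\chi=0$, the same follows from $R(\varepsilon)\ge R(1/2)>0$. If $\kappa\ge2$, Eq. (12) gives the matching upper limit. Only the upper limit for $\kappa<2$ remains.

## 4 Infinite kurtosis

Here $b=1$ and $\kappa<p<2$. Deterministic damping is now wasteful, and we shall damp the noise only at the peaks of the variance. We first show that peaks are frequent enough and form quickly.

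### 4.1 Formation of peaks

The following lemma adapts to our setting the comparison of maxima in Ref. [11].

**Lemma 3.** *There is $C$ such that, for all $r\ge1$,*
$$P\Big(\max_{k\le C\ln(2r)}Z_k>r\Big)\ge C^{-1}r^{-p}.$$

*Proof.* Let $\eta(\delta)$ be the supremum of $E|\sum_mc_m(Y_m-1)|$ over deterministic weights with $0\le c_m\le\delta$ and $\sum_mc_m\le2$. Approximate $Y_m$ by the variable $Y_m'$ computed from the history $Y_i=1$, $i>m+L$. These variables are stationary, $L$-dependent and square-integrable, with mean one. Thus
$$\eta(\delta)\le2\|Y_1-Y_1'\|_1+\big[2\delta(2L+1)\operatorname{Var}Y_1'\big]^{1/2}.$$
By non-degeneracy the first term vanishes as $L\to\infty$. Hence $\eta(\delta)\to0$ as $\delta\to0$.

Write $M^*=\sup_kM_k$ and $Z^*=\sup_kZ_k$. Let $\lambda\ge1$, $\delta\le1$ and $\tau=\inf\{k:M_k>\lambda\}$. Note that $M_k-M_{k-1}\le Z_k$. On the event $\{\tau<\infty,\ \max_{k\le\tau}Z_k\le\delta\lambda\}$ we therefore have $M_\tau\le2\lambda$, and also $W_\tau(m)\le\delta\lambda$ for all $m>\tau$.

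On that event, Eq. (5) bounds the conditional mean of $|X_0-M_\tau|$, given the noise up to $\tau$, by $\lambda\eta(\delta)$. Doob's maximal inequality then gives
$$P(M^*>3\lambda)\le\eta(\delta)P(M^*>\lambda)+P(Z^*>\delta\lambda).$$
Take $p_1\in(\kappa,p)$ and $\delta$ with $3^{p_1}\eta(\delta)<1$. Integrate against $\lambda^{p_1-1}d\lambda$ over $[1,S]$, absorb the first term on the right, and let $S\to\infty$. This shows that $Z^*\in L^{p_1}$ would imply $M^*\in L^{p_1}$, which is impossible because $p_1>\kappa$.

Consequently $P(Z^*>B)>B^{-p}$ for some $B>1$, and so $P(\max_{k\le k_0}Z_k>B)\ge B^{-p}$ for some $k_0$. Now $Z_{k+i}\ge Z_kZ_i'$, where $Z'$ is built from $\xi_{k+1},\xi_{k+2},\dots$. Restarting at successive passage times gives $P(\max_{k\le hk_0}Z_k>B^h)\ge B^{-ph}$ for all integers $h\ge1$. Take $h=\lfloor\log_Br\rfloor+1$. ∎

### 4.2 Damping the peaks

For large $n$, set $H_j=n^{-\alpha}j^{\alpha p'}$ and $N=\lceil C_1\ln n\rceil$, where $C_1$ is a large constant. Consider the damping
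$$\ell_j=(\ln2)\,\mathbf 1\{X_j>K_1H_j\},\qquad1\le j\le n,$$
defined recursively from $j=n$ downwards. If $\nu_j$ is the probability that site $j$ is damped, then
$$f_j=\tfrac12E[X_j;\,X_j>K_1H_j]\ge\tfrac12K_1H_j\nu_j. \tag{14}$$
We shall bound $V=\sum_{j\ge2N}K_jy_j\le1$ by comparing it with the removed mass $f$ in two ways.

*The removed mass is controlled by $V$.* Since $f_j=\sum_iK_iy_{j+i}-y_j\ge0$, for $J\ge L$ we have
$$F(L):=\sum_{1\le j<L}f_j\le\sum_{1\le j<J}f_j\le\sum_{k\ge J}y_k\sum_{1\le j<J}K_{k-j}.$$
Average over $L\le J<2L$. For $L\le k\le4L$, the coefficient of $y_k$ is at most $L^{-1}\sum_{r=0}^{3L}\bar K(r)\le CL^{-\alpha}$. For $k>4L$ it is at most $2L\max_{i\ge k/2}K_i$. Both bounds are at most $CLK_k$, so
$$F(L)\le CLV\qquad(L\ge2N). \tag{15}$$

*Surviving mass forces removal.* Fix $2N\le j\le n$. Let $\tilde Z$ be the copy of $Z$ built from the undamped variables $\xi_{j-1},\xi_{j-2},\dots$. It is independent of $Y_j$.

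Suppose that no site in $[j-N,j)$ is damped. Induction in Eq. (4) then gives $Y_{j-k}\ge Y_j\tilde Z_k$ for $k<N$. If $Y_j\tilde Z_k>H_j$ for such a $k$, then $X_{j-k-1}>K_1H_j\ge K_1H_{j-k-1}$, which is a contradiction. So the event $\{Y_j\max_{k<N}\tilde Z_k>H_j\}$ forces some site in $[j-N,j)$ to be damped.

When $Y_j\ge1/n$, the ratio $H_j/Y_j$ is at most $n^{1+\alpha p'}$. For large $C_1$, Lemma 3 therefore gives
$$\sum_{i=j-N}^{j-1}\nu_i\ge c\,E\big[\min\{1,Y_j/H_j\}^p;\,Y_j\ge1/n\big].$$
Also $E[Y_j;Y_j>H_j]\le2f_{j-1}/K_1$, because $X_{j-1}\ge K_1Y_j$. Using Jensen's inequality, Eq. (14), and $H_i\ge cH_j$ for $i\ge j-N$, we obtain
$$y_j\le\frac1n+Cf_{j-1}+Cn^{-\alpha/p'}j^\alpha\Big(\sum_{i=j-N}^{j-1}f_i\Big)^{1/p}. \tag{16}$$

*Conclusion.* Cover $[2N,n]$ by $O(N)$ dyadic blocks $[L,2L)$. By Eqs. (15) and (16) and concavity, each block contributes at most
$$CL^{-\alpha}(n^{-1}+V)+Cn^{-\alpha/p'}(NV)^{1/p}$$
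to $\sum_{2N\le j\le n}K_jy_j$. The sites $j>n$ contribute at most $Cn^{-\alpha}$ to $V$. Hence
$$V\le Cn^{-\alpha}+CN^{-\alpha}V+CN^2n^{-\alpha/p'}V^{1/p}.$$
For large $n$ this implies $V\le CN^{2p'}n^{-\alpha}$. Equations (14) and (15) now give
$$\sum_{2N\le j\le n}\nu_j\le CVn^\alpha\sum_LL^{1-\alpha p'}\le CN^{2p'+1}n^{[1-\alpha p']_+}.$$

Finally, replace $\ell_j$ by $\ln n$ for $j<2N$. This leaves $Y_j$ unchanged for $j\ge2N$, and it gives $y_j\le1/n$ for $j<2N$. The resulting damping satisfies
$$E_QX_0\le V+n^{-1}\le n^{-\alpha+o(1)},\qquad E\sum_j\ell_j^2\le n^{[1-\alpha p']_++o(1)}.$$
Take $n=\lceil\varepsilon^{-(1+\eta)/\alpha}\rceil$ with $\eta>0$. Markov's inequality and Lemma 2 yield
$$\limsup_{\varepsilon\downarrow0}\frac{\ln R(\varepsilon)}{\ln(1/\varepsilon)}\le(1+\eta)\Big[\frac1\alpha-p'\Big]_+.$$
Letting $\eta\downarrow0$ and $p\downarrow\kappa$ completes the proof of Theorem 2. ∎

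## 5 Finite kurtosis

Here $b=1$ and $U<1/2$. By monotonicity of $R$, it suffices to consider $\varepsilon=An^{-\alpha}$ with $n$ an integer. For a sequence $v$, write $[v](s)=v_{\lceil ns\rceil}$.

### 5.1 Local equilibrium

The next lemma says that wherever a quiet law lowers the local mean of $X$ to $x$, the local mean of $X^2$ becomes $\mu x^2$.

**Lemma 4.** *Let $Q_n$ be quiet laws under which $\gamma_n=(n\varepsilon^2)^{-1}\sum_j\theta_j^2$ has bounded mean. Every subsequence has a further subsequence along which*
$$\big([Y]\,ds,\ [X^2]\,ds,\ \varepsilon^{-1}[d]\,ds,\ \gamma_n\big)\longrightarrow\big(x\,ds,\ \mu x^2ds,\ \phi\,ds,\ \gamma\big)$$
*in law, for the vague topology on $[0,\infty)$. The limit may be random. Almost surely it satisfies*
$$\phi\ge0,\qquad x=1-\mathcal I\phi\ge0,\qquad\int_0^\infty\phi^2/x^2\le\mu\gamma .$$

*Proof.* Expectations refer to $Q_n$. By Eq. (6), $X_j=x_j+\zeta_j$, where
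$$x_j=1-\sum_{i\ge1}u_id_{j+i},\qquad\zeta_j=\sum_{i\ge1}u_i\Delta_{j+i},\qquad\Delta_j=Y_j-X_j+d_j .$$
The $\Delta_j$ are martingale differences, since $E[\Delta_j\mid\mathcal F_j]=0$.

By property (a), the variables $X_j^2$, $Y_j^2$ and $\Delta_j^2$ are uniformly integrable over $j$ and $n$. Truncating $\zeta_j$ at lag $L$ makes an $L^2$ error of at most $C(\sum_{i>L}u_i^2)^{1/2}$. So $\zeta_j^2$ and $x_j^2$ are uniformly integrable too.

Equation (10) gives $\|f\|_2\le C\sqrt n\,\varepsilon$, and the four objects in the statement are therefore tight. By Skorokhod's representation, we may realise the processes on one space so that these objects converge almost surely along a subsequence. Let $\Phi$ be the limit of $\varepsilon^{-1}[d]\,ds$.

*The slow part.* Fix $S$. In the sum defining $x_j$, the lags $i\le\delta n$ contribute at most $C_S\delta^\alpha$ to $E\int_0^S(1-[x])\,ds$. By the Cauchy–Schwarz inequality, the lags $i\ge n/\delta$ contribute at most $C_S\delta^{1/2-\alpha}$. On the remaining lags, Eq. (7) gives
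$$n\varepsilon u_i=\frac{\sin\pi\alpha}{\pi}(i/n)^{\alpha-1}+o(1)$$
uniformly. Insert a continuous cut-off in $i/n$, pass to the vague limit, and remove the cut-off. The two error bounds persist in the limit by Fatou's lemma. We find that $[x]\to x:=1-\mathcal I\Phi$ in $L^1[0,S]$, in probability. Uniform integrability of $x_j^2$ upgrades this to
$$E\int_0^S([x]-x)^2ds\to0. \tag{17}$$

*The fast part.* For continuous $g$ with compact support, write $\langle v\rangle_g=\int g\,[v]\,ds$. Averages of uniformly integrable martingale differences tend to zero in $L^1$. This applies to $\Delta_j$, to $\Delta_j\Delta_{j+k}$ for fixed $k\ge1$, and to $\Delta_j^2-v_jX_j^2$, where $v_j$ is the conditional variance of $\xi_j$.

By property (b), the conditional law of $\xi_j$ can be coupled below a squared standard Gaussian $\xi'$. Under this coupling,
$$0\le E(\xi'^2-\xi_j^2)\le2E[\xi'(\xi'-\xi_j)]\le2(\theta_jE\xi'^3)^{1/2},$$
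so $|v_j-2|\le C\sqrt{\theta_j}$. Since $n^{-1}E\sum_j\theta_j^2\to0$, uniform integrability allows us to replace $v_j$ by $2$ in the averages.

Now truncate $\zeta_j$ at lag $L$ and expand its square. Shifts by a fixed lag are negligible because $g$ is uniformly continuous. Letting $n\to\infty$ and then $L\to\infty$ gives
$$\langle\zeta\rangle_g\to0,\qquad\langle\zeta^2\rangle_g-2U\langle X^2\rangle_g\to0\qquad\text{in }L^1. \tag{18}$$

*Identification.* The cross term $\int g\,[x][\zeta]\,ds$ tends to zero in probability. Indeed, $[\zeta]$ is bounded in mean square, so Eq. (17) allows us to replace $[x]$ by $x$. We may then replace $gx$ by its $L^2$ projection on a large finite-dimensional space of continuous test functions, and apply Eq. (18) to a basis of that space.

Squaring $X_j=x_j+\zeta_j$ now gives $(1-2U)\langle X^2\rangle_g\to\int gx^2$. From $Y_j=x_j+\zeta_j+\Delta_j-d_j$ we get $\langle Y\rangle_g\to\int gx$, and hence $x\ge0$.

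Finally, completing the square gives $2\varepsilon^{-1}\langle d\rangle_g-\langle X^2\rangle_{g^2}\le\gamma_n$. In the limit,
$$2\int g\,d\Phi-\mu\int g^2x^2\,ds\le\gamma\qquad\text{for all }g.$$
By the Riesz representation theorem in $L^2(\mu x^2ds)$, we have $\Phi=\phi\,ds$ with $\int\phi^2/x^2\le\mu\gamma$. ∎

### 5.2 Proof of Theorem 3(i)

Since $n\varepsilon^2=A^{1/\alpha}\varepsilon^{2-1/\alpha}$, we must show that $4R(\varepsilon)/(n\varepsilon^2)\to J_\alpha/\mu$.

*Lower bound.* Let $Q_n=P(\,\cdot\mid X_0\le\varepsilon)$. By Lemma 1 and Eq. (12), $E_{Q_n}\gamma_n\le4R(\varepsilon)/(n\varepsilon^2)\le C$. So Lemma 4 applies.

Under $Q_n$ we have $\sum_jK_jY_j\le\varepsilon$. Moreover $nK_{\lceil ns\rceil}/\varepsilon\to\alpha s^{-1-\alpha}$ locally uniformly on $(0,\infty)$. Hence every limit $\phi$ is almost surely admissible, and $\gamma\ge J_\alpha/\mu$. Fatou's lemma gives
$$\liminf_n\frac{4R(\varepsilon)}{n\varepsilon^2}\ge\frac{J_\alpha}\mu .$$
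In particular $J_\alpha<\infty$.

*Upper bound.* Fix $\eta\in(0,1)$. We use one damping for the very recent past and another for the bulk.

The first is $\ell^{(m)}$ from Sec. 3.3, with $m=\delta_0n$. By Eq. (11), we can fix $\delta_0$ so that $\sum_j(\ell_j^{(m)})^2\le\eta^2n\varepsilon^2$. Since $\rho>\alpha$, we can then fix $\delta$ so that, for large $n$,
$$\sum_{j\notin[\delta n,\,n/\delta]}K_jh_j\le\eta^2\varepsilon. \tag{19}$$

For the second, take an admissible $\phi$ with $\int\phi^2/x^2\le J_\alpha+\eta$, and replace it by $(1-t)\min\{\phi,S\}\mathbf 1_{[0,S]}$. The new profile is continuous and at least $\max\{t,x\}$ almost everywhere, so the integral does not increase. This profile tends boundedly to $x$ almost everywhere as $t\to0$ and $S\to\infty$. For fixed $t$ and $S$, a fine mollification changes it uniformly by an arbitrarily small amount. We thus obtain a continuous $\phi_*\ge0$ with compact support such that $x_*=1-\mathcal I\phi_*$ satisfies
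$$\inf x_*>0,\qquad\int\phi_*^2/x_*^2\le J_\alpha+2\eta,\qquad\alpha\int_\delta^{1/\delta}s^{-1-\alpha}x_*\,ds\le1+\eta .$$

Put $g=\phi_*/(\mu x_*^2)$, and damp in proportion to the current variance:
$$\ell_j=\min\{\varepsilon g(j/n)X_j,\ \sqrt\varepsilon\}.$$
Lemma 4 applies, because $EX_j^2\le\mu$. By uniform integrability, $\varepsilon^{-1}d_j-g(j/n)X_j^2\to0$ in $L^1$, uniformly in $j$. Every limit therefore solves
$$x=1-\mathcal I(\mu gx^2),\qquad0\le x\le1 .$$
So does $x_*$. The difference vanishes outside some interval $[0,S']$ and obeys $|x-x_*|\le C\,\mathcal I|x-x_*|$. Iterating $k$ times bounds it by $C^k/\Gamma(1+k\alpha)$, which tends to zero. Hence $x=x_*$.

Using uniform integrability once more,
$$\limsup_n\frac{E\sum_j\ell_j^2}{n\varepsilon^2}\le\mu\int g^2x_*^2\le\frac{J_\alpha+2\eta}\mu .$$
Also $\sum_{\delta n\le j\le n/\delta}K_jY_j\le(1+2\eta)\varepsilon$ with probability tending to one.

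Now apply the damping $\ell_j+\ell_j^{(m)}$, keeping $\ell_j$ as the same function of the original noise. By monotonicity, the resulting $Y_j$ lie below those produced by either damping alone. Equation (19) and Markov's inequality give $Q(X_0\le(1+3\eta)\varepsilon)\ge1-\eta-o(1)$. By Lemma 2 and Minkowski's inequality,
$$\limsup_n\frac{4R((1+3\eta)\varepsilon)}{n\varepsilon^2}\le\frac1{1-\eta}\Big(\sqrt{\frac{J_\alpha+2\eta}\mu}+\eta\Big)^2 .$$
Rescaling $\varepsilon$ and letting $\eta\downarrow0$ proves the claimed limit. Equation (13) with $p=2$ then shows that $J_\alpha>0$. ∎

## 6 The $q_m$-exponential kernel

We first check that both regimes occur in the model of Ref. [3]. The condition $\alpha<1/2$ reads $q_m>5/3$.

**Proposition.** *Consider the kernel (3) with $b=1$.*

*(i) For each $q_m\in(5/3,2)$, we have $U<1/2$ for all large $T$.*

*(ii) Let $1<p_1<p_2<2$. For every $q_m$ close enough to $2$, there is $T$ for which the process is non-degenerate and $p_1\le\kappa\le p_2$.*

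*Proof.* The sequence $K$ is log-convex, and hence so is $\bar K$. Kaluza's theorem [18] states that the reciprocal of a power series with positive log-convex coefficients has non-positive coefficients after the constant term. Since $1/\sum_n\bar K(n)s^n=(1-s)\sum_nu_ns^n$, the sequence $u$ is non-increasing. The identity $\sum_{i=0}^nu_i\bar K(n-i)=1$ then gives
$$u_n\le\min\Big\{K_1,\frac1{n\bar K(n)}\Big\},\qquad n\ge1. \tag{20}$$

(i) For fixed $\alpha$ and $T\ge1$, comparison with integrals gives $K_1\le C/T$ and $\bar K(n)\ge c(1+n/T)^{-\alpha}$, with constants independent of $T$. Equation (20) yields $U=O(1/T)$.

(ii) Choose $\beta\in(0,1)$ with $\beta\|\xi_1\|_{p_1}<1<\beta\|\xi_1\|_{p_2}$. Let $\alpha\to0$, choosing $T$ by continuity so that $K_1=\beta$. With $T'=(1+\alpha)T$, comparison with integrals gives
$$1-\beta\le\beta T'/\alpha\le1,\qquad\bar K(n)\ge(1-\beta)(1+n/T')^{-\alpha}\ge cn^{-\alpha},$$
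where $c$ does not depend on small $\alpha$. Since $T'\to0$, we have $K_i\to0$ for each $i\ge2$, and so $u_i\to\beta^i$. By Eq. (20) and dominated convergence, $r_i=u_i-\beta u_{i-1}$ satisfies $\|r\|_{p_1}\to0$.

For the process that defines $M_k$, Eq. (6) gives
$$M_k=\beta Y_1+1-\beta+\sum_{i=1}^kr_i(\xi_i-1)X_i,$$
where $X_i$ is distributed as $M_{k-i}$. Martingale differences $D_i$ satisfy $E|\sum D_i|^p\le2\sum E|D_i|^p$ for $1\le p\le2$ [19]. As $\|M_k\|_{p_1}$ is finite and non-decreasing in $k$,
$$\|M_k\|_{p_1}\le1+\big(\beta\|\xi_1\|_{p_1}+2\|r\|_{p_1}\|\xi_1-1\|_{p_1}\big)\|M_k\|_{p_1}.$$
The bracket is less than one for small $\alpha$. The martingale is then bounded in $L^{p_1}$, so the process is non-degenerate and $\kappa\ge p_1$. On the other hand, $X_0\ge\beta\xi_1X_1$ and stationarity force $EX_0^{p_2}=\infty$. ∎

We can now confront the theorems with the $q$-Gaussian hypothesis. The unit-variance Student laws correspond to $1<q<5/3$.

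**Corollary.** *Consider the kernel (3), and let $1<q<5/3$.*

*(i) If $b<1$, then $z_t$ is not $q$-Gaussian. The shifted variance $\sigma_t^2-a$ can be inverse Gamma only if $q_m=3/2$.*

*(ii) If $b=1$ and $5/3<q_m<2$, then $z_t$ can be $q$-Gaussian only if*
$$q_m=\frac74\quad\text{for }q\le\frac75,\qquad\qquad q_m=\frac{21-11q}{13-7q}\quad\text{for }q>\frac75 .$$
*In particular, this never happens for $5/3<q_m<7/4$.*

*Proof.* We have $Ee^{ikz_t}=Ee^{-k^2\sigma_t^2/2}$. By uniqueness of Laplace transforms, $z_t$ is $q$-Gaussian only if $\sigma_t^2$ is inverse Gamma with shape $\kappa=(3-q)/(2q-2)$, as found in Ref. [3]. For an inverse Gamma variable, minus the logarithm of the probability of $[0,\varepsilon]$ is asymptotic to a positive constant times $1/\varepsilon$.

The first claim of (i) is immediate from $\sigma_t^2\ge a>0$. The second follows from Theorem 1, which requires $\alpha=1$.

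In (ii), a $q$-Gaussian process is non-degenerate, so Theorem 2 requires $\chi=1$. Substituting $1/\alpha=(q_m-1)/(2-q_m)$ and $\kappa/(\kappa-1)=(3-q)/(5-3q)$ gives the stated curve. ∎

## 7 Final remarks

We have found three ways in which the variance becomes small, all acting on a window of length about $\varepsilon^{-1/\alpha}$. For $b<1$, the noise must be altered by an amount of order one throughout the window. For $b=1$ with finite kurtosis, the feedback amplifies a bias of order $\varepsilon$, and the cost falls by a factor $\varepsilon^2$. For $\kappa<2$, it is cheaper still to remove the peaks.

These results do not contradict the good fits reported in Ref. [3], which are insensitive to such rare events. They limit the range in which those fits can be exact. The memory index $q_m=1.6875$ fitted there to the SP500 lies in the interval where the $q$-Gaussian law fails even at $b=1$.

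Theorem 2 also holds for the pinning model with Gaussian disorder, in which $\xi_j=\exp(\beta\omega_j-\beta^2/2)$. Only constants change. In Lemma 1 one uses $Ee^{\lambda(1-\xi_j)}\le\exp(\lambda^2E\xi_j^2/2)$, and in Lemma 2 the entropy becomes $E\sum_j\ell_j^2/(2\beta^2)$. The damped law no longer has a bounded density, but Secs. 3.3 and 4 do not use that property.

Three questions are left open: a closed form for $J_\alpha$, the precise order of $R$ when $\kappa\le2$, and whether a $q$-Gaussian law actually occurs at any point of the exceptional curve.
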